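# A Square-Root Law for Forward-Sweep Preconditioners in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point solvers for Model Predictive Control (MPC) spend most of their time on a Newton system whose size grows with the horizon $N$. Poupard, Heath and Güttel precondition this system by a single forward sweep in time, after which GMRES terminates in a number of steps independent of $N$. Their result requires a nonsingular state matrix $A$, and ill-conditioning is left as an open problem. In this paper, we determine how far any forward sweep can improve on it. We consider stabilizable plants with uniformly bounded and uniformly positive definite weights, in exact arithmetic. Among forward sweeps with condition number at most $\kappa$, the best worst-case number of iterations needed to reach a small relative residual $\epsilon$ is of order
$$1+\frac{\min\{N,\sqrt{N\log(\kappa/\epsilon)}\}}{\log\kappa}\quad\text{or}\quad 1+\min\Big\{N,\sqrt{\frac{N\log(1/\epsilon)}{\log\kappa}}\Big\},$$
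according as $A$ is nonsingular or singular. The constants depend only on the plant and the bounds on the weights. The lower bounds hold for all $\kappa\ge2$. A damped shooting preconditioner with restarts attains them whenever $\kappa$ exceeds a fixed power of $N$.

*Key words:* Predictive control, Optimal control, Iterative methods, Preconditioning, Lower bounds.

## 1 Introduction

The linear algebra of MPC goes back to the linear quadratic regulator (Kalman, 1960), whose optimality conditions form a two-point boundary-value problem. The same structure appears at each iteration of an interior-point method, where it is usually factorized by the Riccati recursion (Rao et al., 1998). Preconditioned iterative methods are an alternative, both for the condensed problem (McInerney et al., 2020) and for the sparse one (Yang et al., 2025).

Poupard et al. (2020) order the Newton system so that it is block lower triangular except for one corner block, and build a preconditioner from its triangular part. For nonsingular $A$, they prove that GMRES (Saad and Schultz, 1986) terminates within $n+1$ iterations, where $n$ is the number of states. For singular $A$, which arises with time delays, they shift $A$ by $\alpha I$ and observe that a small shift gives fast convergence but a large condition number. They leave the ill-conditioning for future work.

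An older line of research explains the difficulty. This preconditioner performs single shooting, which amplifies perturbations exponentially, and the classical remedy is multiple shooting (Ascher et al., 1995). Heinkenschloss (2005) combines multiple shooting with a Gauss–Seidel sweep as a Krylov preconditioner. An amplification of at most $\kappa$ allows segments of about $\log\kappa$ stages, so counting the restarts suggests $N/\log\kappa$ iterations. This reasoning concerns particular preconditioners, and it does not say what the best one can achieve.

Here we optimize over all preconditioners that are block lower triangular in the ordering of Poupard et al. They may be dense and may depend on the entire system matrix. For stabilizable plants, uniformly bounded and positive definite weights, small tolerances and $\kappa$ at least a fixed power of $N$, we find the optimal iteration count up to constant factors (Theorem 2.2). The count $N/\log\kappa$ is optimal for exact termination when $A$ is nonsingular. For a fixed tolerance, its square root is both necessary and sufficient. For singular $A$, termination takes order $N$ iterations however large the condition number is.

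In Section 2 the problem and the main result are stated. In Section 3 we reduce the Newton system to a backward recursion, and in Section 4 we prove the lower bounds. The preconditioner is constructed in Section 5 and its convergence is proved in Section 6. In Section 7 we improve it for nonsingular $A$. Finally, in Section 8 we compare the result with earlier work.

## 2 Problem formulation

### 2.1 Newton system

After the inputs, slacks and inequality multipliers are eliminated, the Newton system reads
$$\begin{aligned}
x_{t+1}+G_t\lambda_{t+1}-Ax_t&=f_t, && t=0,\dots,N-1,\\
A^{\mathsf T}\lambda_{t+1}+Q_tx_t-\lambda_t&=g_t, && t=0,\dots,N-1,\\
P_Nx_N-\lambda_N&=g_N,
\end{aligned}\tag{1}$$
where $x_t,\lambda_t\in\mathbb R^n$, $x_0=0$ and $G_t=BR_t^{-1}B^{\mathsf T}$. The weights include the barrier terms and may vary with $t$.

**Assumption 2.1** *The pair $(A,B)$ is stabilizable. The matrices $Q_t$, $R_t$ and $P_N$ are symmetric with eigenvalues in $[1/\gamma,\gamma]$.*

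The letters $c$ and $C$ denote positive constants that depend only on $A$, $B$ and $\gamma$ and may change between occurrences. Norms are Euclidean, $\operatorname{cond}H=\|H\|\|H^{-1}\|$, and $\mathcal P_k$ is the set of real polynomials of degree at most $k$ with $p(0)=1$.

We write (1) as $Dz=b$, with blocks numbered $0,\dots,N$:
$$z=\big((x_1,\lambda_1),\dots,(x_N,\lambda_N),\lambda_0\big),\qquad b=\big((f_0,g_0),\dots,(f_{N-1},g_{N-1}),g_N\big).$$
Thus $D$ is the matrix $D_{hqr}$ of Poupard et al. (2020).

### 2.2 Forward-sweep preconditioners

A *forward sweep* is a real nonsingular matrix $H$ that is block lower triangular in this partition. The preconditioner $H_QH_R$ of Poupard et al. and its shifted version $H_{Q_\alpha}H_R$ are examples.

With right preconditioning and a zero initial guess, the $k$th GMRES iterate satisfies
$$\|b-Dz^{(k)}\|=\min_{p\in\mathcal P_k}\|p(DH^{-1})b\|.$$
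Left and split preconditioning select iterates from the same space, so their true residuals are no smaller. Let $k(H,\epsilon)$ be the least $k$ for which this residual is at most $\epsilon\|b\|$ for every real $b$, and define
$$k^*(\kappa,\epsilon)=\min\{k(H,\epsilon): H\text{ is a forward sweep},\ \operatorname{cond}H\le\kappa\}.$$
The value $\epsilon=0$ corresponds to exact termination. With $\log(1/0)=\infty$, put
$$\mu(\kappa,\epsilon)=\begin{cases}
1+\min\big\{N,\sqrt{N\log(\kappa/\epsilon)}\big\}\big/\log\kappa, & A\text{ nonsingular},\\[1mm]
1+\min\big\{N,\sqrt{N\log(1/\epsilon)/\log\kappa}\big\}, & A\text{ singular}.
\end{cases}$$

**Theorem 2.2** *There are constants $c,C,\epsilon_0>0$, depending only on $A$, $B$ and $\gamma$, such that every system (1) satisfying Assumption 2.1 has the following properties for $N\ge2$ and $0\le\epsilon\le\epsilon_0$.*

*(i) $k^*(\kappa,\epsilon)\ge c\,\mu(\kappa,\epsilon)$ for all $\kappa\ge2$.*

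*(ii) $k^*(\kappa,\epsilon)\le C\mu(\kappa,\epsilon)$ for all $\kappa\ge N^C$.*

## 3 Riccati decomposition

In this section, we use the standard Riccati substitution as a change of coordinates. Define, backwards in time,
$$\Phi_t=(I+G_tP_{t+1})^{-1}A,\qquad P_t=Q_t+\Phi_t^{\mathsf T}P_{t+1}A .$$
The form $x^{\mathsf T}P_tx$ is the optimal cost-to-go. Comparison with a fixed stabilizing feedback gives $\gamma^{-1}I\preceq P_t\preceq CI$. Moreover,
$$P_t=Q_t+\Phi_t^{\mathsf T}(P_{t+1}+P_{t+1}G_tP_{t+1})\Phi_t\succeq\gamma^{-1}I+\Phi_t^{\mathsf T}P_{t+1}\Phi_t .$$
Hence the matrices $\Psi_t=P_t^{-1/2}\Phi_t^{\mathsf T}P_{t+1}^{1/2}$ satisfy $\|\Psi_t\|\le\theta$ for a constant $\theta\in(0,1)$. They are all singular if $A$ is singular, and $\|\Psi_t^{-1}\|\le C$ otherwise.

We introduce the new unknowns and right-hand sides
$$\xi_t=x_{t+1}+G_t\lambda_{t+1}-Ax_t,\qquad y_t=P_t^{-1/2}(P_tx_t-\lambda_t),$$
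$$\beta_t=P_t^{-1/2}(g_t-\Phi_t^{\mathsf T}P_{t+1}f_t)\quad(t<N),\qquad \beta_N=P_N^{-1/2}g_N .$$
Using $A^{\mathsf T}=\Phi_t^{\mathsf T}(I+P_{t+1}G_t)$, system (1) becomes
$$\xi=f,\qquad Ey=\beta,\qquad\text{where}\quad (Ey)_t=y_t-\Psi_ty_{t+1},\quad (Ey)_N=y_N. \tag{2}$$
The matrix $E$ is block upper triangular, and
$$(E^{-1})_{st}=\Psi_s\cdots\Psi_{t-1}\quad(s\le t),\qquad \|E\|\le2,\qquad\|E^{-1}\|\le(1-\theta)^{-1}. \tag{3}$$

Order the new vectors as $((\xi_0,y_1),\dots,(\xi_{N-1},y_N),y_0)$ and $((f_0,\beta_0),\dots,(f_{N-1},\beta_{N-1}),\beta_N)$. The change of right-hand side $L_1$ is then block diagonal, and the change of unknowns $L_2$ is block lower triangular. Clearly $\|L_1^{\pm1}\|,\|L_2\|\le C$. We also have $\|L_2^{-1}\|\le C$, because
$$x_{t+1}=\Phi_tx_t+(I+G_tP_{t+1})^{-1}(\xi_t+G_tP_{t+1}^{1/2}y_{t+1})$$
and $\|P_{t+1}^{1/2}\Phi_tP_t^{-1/2}\|\le\theta$.

The map $H\mapsto L_1HL_2^{-1}$ is a bijection of forward sweeps, under which $DH^{-1}$ undergoes the similarity $L_1$. Condition numbers and tolerances therefore change by constant factors, and so does $\mu$ for small $\epsilon$. We have obtained the following reduction.

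**Lemma 3.1** *It suffices to prove Theorem 2.2 for system (2).*

From now on, $D$ denotes the matrix of (2).

## 4 Lower bounds

Fix a forward sweep $H$ with $\operatorname{cond}H\le\kappa$ and a tolerance $0<\epsilon\le(1-\theta)^2$. Let $k=k(H,\epsilon)\ge1$ and $M=DH^{-1}$. After scaling $H$ and enlarging $\kappa\ge 2$ by a constant factor, we may assume that
$$\|M^{-1}\|=1,\qquad\|M\|\le\kappa,\qquad\text{and hence}\qquad\|H\|\le2,\qquad\|H^{-1}\|\le\kappa/(1-\theta).$$
Define
$$\Lambda=k\log\kappa+\log(1/\epsilon),\qquad V(Z)=\tfrac12\log\det(I+\epsilon^{-1}Z^{\mathsf T}Z).$$
The function $V$ is a smoothed form of the total logarithmic size of Nevanlinna (2003). We will show that fast convergence makes $V(p(Y))$ small for all bounded low-rank modifications $Y$ of $M$, whereas the triangular structure provides modifications for which it is large.

Three facts are needed. The first two follow from Weyl's inequalities (Horn and Johnson, 1991, Sect. 3.3).

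(F1) If $\operatorname{rank}(Z-Z')\le r$, the singular values satisfy $\sigma_{i+r}(Z)\le\sigma_i(Z')$.

(F2) The product of the $d$ largest singular values of a matrix is at least the product of its $d$ largest eigenvalue moduli. Thus, if $0$ is an eigenvalue of $Y$ of algebraic multiplicity at least $d$, then $V(p(Y))\ge\frac d2\log(1/\epsilon)$ for all $p\in\mathcal P_k$.

(F3) If $\|Y^{-1}\|\le h$, deleting from $p\in\mathcal P_k$ all factors $1-z/\zeta$ with $|\zeta|\le1/(2h)$ does not increase $\|p(Y)v\|$. Indeed, $\|(I-Y/\zeta)w\|\ge\|w\|$ for such $\zeta$ and all complex $w$.

### 4.1 A single residual polynomial

GMRES may choose a different polynomial for each right-hand side. The next lemma removes this dependence.

**Lemma 4.1** *There is $p\in\mathcal P_k$ such that*
$$V(p(Y))\le12nN\epsilon+Ck\Lambda$$
*for every real $Y$ with*
$$\operatorname{rank}(Y-M)\le n,\qquad\|Y\|\le3\kappa/(1-\theta).\tag{4}$$

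**Proof.** By (F3), each $b$ has a polynomial $p\in\mathcal P_k$ with $\|p(M)b\|\le\epsilon\|b\|$ and no roots in $|z|\le1/2$. The absolute values of its coefficients sum to at most $3^k$. Round the nonconstant coefficients towards zero to multiples of $\epsilon/(k\kappa^k)$. Then $\|p(M)b\|\le2\epsilon\|b\|$, and the number of possible rounded polynomials is at most
$$\big(1+2k(3\kappa)^k/\epsilon\big)^k\le e^{Ck\Lambda}.$$

Let $b$ be a standard Gaussian vector of dimension $m=(2N+1)n$. By Markov's inequality, $\|b\|^2\le2m$ with probability at least $1/2$. Hence one rounded polynomial $p$ satisfies $\|p(M)b\|^2\le8m\epsilon^2$ with probability at least $\frac12e^{-Ck\Lambda}$. The Gaussian integral gives
$$e^{-V(p(M))}=\mathbb E\exp\big(-\|p(M)b\|^2/(2\epsilon)\big)\ge\tfrac12e^{-Ck\Lambda-4m\epsilon}.$$
Since $m\le3nN$, this is the claim for $Y=M$.

For general $Y$, the range of $p(Y)-p(M)$ lies in $\sum_{j<k}M^j\operatorname{range}(Y-M)$, which has dimension at most $kn$. The $kn$ largest singular values of $p(Y)$ are at most $(C\kappa)^k$, so together they contribute at most $Ck\Lambda$ to $V(p(Y))$. By (F1), the others contribute at most $V(p(M))$. □

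### 4.2 Two low-rank modifications

Let $T$ be $D$ with its last block column, that of $y_0$, set to zero. Then $T$ and $Y_1=TH^{-1}$ are block lower triangular, and $Y_1$ satisfies (4).

**Lemma 4.2** *For every $p\in\mathcal P_k$ we have $V(p(Y_1))\ge cN$. If $A$ is singular, then also $V(p(Y_1))\ge\frac N2\log(1/\epsilon)$.*

**Proof.** The first $N$ diagonal blocks of $T$ are $\operatorname{diag}(I,-\Psi_t)$. If $A$ is singular, they and the corresponding blocks of $Y_1$ are singular, so (F2) gives the second claim.

For the first claim, write $p(z)=1-zq(z)$, so that
$$D^{-1}p(Y_1)=D^{-1}-(D^{-1}T)\,H^{-1}q(Y_1).$$
Let $F$ be the submatrix of this matrix that maps $\beta$ to $y$. The factor $H^{-1}q(Y_1)$ is block lower triangular, and $D^{-1}T$ only sets $y_0$ to zero. The second term therefore maps $\beta_t$ to a vector with $y_0=\dots=y_t=0$. Hence $F_{st}=(E^{-1})_{st}$ for $s\le t$. Since $\|D^{-1}\|\le\epsilon^{-1/2}$, we also have
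$$V(p(Y_1))\ge\tfrac12\log\det(I+FF^{\mathsf T}).$$

Let $\Xi_0,\dots,\Xi_N$ be the pivots in the block elimination of $I+FF^{\mathsf T}$. They satisfy
$$u_t^{\mathsf T}\Xi_tu_t=\min_{u_0,\dots,u_{t-1}}\big(\|u\|^2+\|F^{\mathsf T}u\|^2\big),\qquad u=(u_0,\dots,u_t,0,\dots,0).$$
By (3), $\|u_t\|\le\|(F^{\mathsf T}u)_t\|+\sum_{s<t}\theta^{t-s}\|u_s\|$. The Cauchy–Schwarz inequality yields
$$(1-\theta^2)\|u_t\|^2\le\|(F^{\mathsf T}u)_t\|^2+\sum_{s<t}\|u_s\|^2 .$$
Thus $\Xi_t\succeq(2-\theta^2)I$, and $\det(I+FF^{\mathsf T})\ge(2-\theta^2)^{(N+1)n}$. □

The second modification captures the dependence on $\epsilon$ for nonsingular $A$.

**Lemma 4.3** *There is a matrix $Y_2$ satisfying (4) that has the eigenvalue $0$ with algebraic multiplicity at least $cN/\log\kappa$.*

**Proof.** Let $\rho=\sqrt\theta$ and $|b|_*=\max_t\rho^{t-N}\|b_{\le t}\|$, where $b_{\le t}$ consists of blocks $0,\dots,t$. If $|b|_*\le1$, then by (3) the solution of $Dz=b$ satisfies
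$$\|y_s\|\le\sum_{t\ge s}\rho^{2(t-s)}\rho^{N-t}\le\rho^{N-s}/(1-\rho).$$
It follows that $|z|_*\le C$. Triangularity gives $|Hz|_*\le\|H\|\,|z|_*$. Hence there is a constant $C_1$ such that, for all $b$,
$$|M^{-1}b|_*\le C_1|b|_*,\qquad\|y_0\|\le C_1\rho^N|b|_*.\tag{5}$$

Let $v$ be the unit vector corresponding to the first component of $\beta_0$. Define $u$ by letting $u^{\mathsf T}b$ be the first component of $y_0$ in $D^{-1}b$. Then $u^{\mathsf T}v=1$ and $\|u\|\le1/(1-\theta)$. The only nonzero part of $D^{-1}v$ is $y_0$, which is the last block. Therefore $M^{-1}v=HD^{-1}v$ is also supported in the last block, and $|M^{-1}v|_*\le1$. By (5),
$$|u^{\mathsf T}M^{-j}v|\le C_1^j\rho^N,\qquad j\ge1.$$

Let $d\ge0$ be the largest integer with $\rho^N\big((1+2\kappa C_1)^d-1\big)\le1/2$. Then $d+1\ge cN/\log\kappa$. If $r\in\mathcal P_d$ has no roots in $|z|\le1/(2\kappa)$, expanding its factors gives $|u^{\mathsf T}r(M^{-1})v-1|\le1/2$. By (F3),
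$$\|r(M^{-1})v\|\ge(1-\theta)/2\qquad\text{for all }r\in\mathcal P_d.$$
Thus the component $v^\perp$ of $v$ orthogonal to $M^{-1}v,\dots,M^{-d}v$ has norm at least $(1-\theta)/2$.

Put $w=v^\perp/\|v^\perp\|^2$ and $Y_2=M(I-vw^{\mathsf T})$. This matrix satisfies (4). Moreover, $Y_2v=0$ and $Y_2M^{-j}v=M^{-(j-1)}v$ for $1\le j\le d$, which is a Jordan chain of length $d+1$. □

### 4.3 Proof of Theorem 2.2(i)

Apply Lemma 4.1 to $Y_1$ and $Y_2$. Lemmas 4.2 and 4.3, together with (F2), give
$$cN\max\Big\{1,\frac{\log(1/\epsilon)}{\log\kappa}\Big\}\le12nN\epsilon+Ck\Lambda .$$
For small $\epsilon_0$, the first term on the right is at most half of the left side. Hence
$$\frac{N\log(\kappa/\epsilon)}{\log\kappa}\le C\big(k^2\log\kappa+k\log(1/\epsilon)\big).$$
According to which term on the right is larger, either $k\ge c\sqrt{N\log(\kappa/\epsilon)}/\log\kappa$ or $k\ge cN/\log\kappa$.

For singular $A$, the second claim of Lemma 4.2 gives in the same way
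$$N\log(1/\epsilon)\le C\big(k^2\log\kappa+k\log(1/\epsilon)\big).$$
So either $k\ge c\sqrt{N\log(1/\epsilon)/\log\kappa}$ or $k\ge cN$.

Since $k\ge1$, this proves the bound for $\epsilon>0$. The case $\epsilon=0$ follows from $k(H,0)\ge k(H,\epsilon)$ by letting $\epsilon\to0$. □

## 5 Damped shooting with restarts

We now design a preconditioner for $E$. In Sections 5 and 6, the $\Psi_t$ are arbitrary matrices of norm at most $\theta$, and constants depend only on $n$ and $\theta$.

Rows and columns are blocks of size $n$, numbered $0,\dots,N$, and $e_t$ is the $t$th column of the identity. As $y_0$ is ordered last, column $0$ is also called column $N+1$. We call $H$ *admissible* if it is nonsingular and column $t$ vanishes above row $t-1$ for $t=1,\dots,N+1$. In that case $\operatorname{diag}(I,H)$, acting on $(\xi,y)$, is a forward sweep for (2).

The design has three ingredients:

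a) Damping slows the growth of the sweep, at the price of linear convergence in place of termination.

b) Restarts stop the growth. Because of the damping, they can be far apart.

c) A scaling separates the eigenvalues caused by the restarts from the others, so that each costs only one iteration.

### 5.1 Damping

Take polar decompositions $\Psi_t=O_t\Sigma_t$, with $O_t$ orthogonal and $\Sigma_t\succeq0$. Define
$$J=I-\sum_{t<N}e_tO_te_{t+1}^{\mathsf T},\qquad\Omega=JE^{-\mathsf T},\qquad a=(1-\theta)^2,\qquad U=I-aE^{-1}\Omega .$$
Since $\|I-J\|\le1$, we have $2u^{\mathsf T}Ju\ge\|Ju\|^2$ for all $u$. Taking $u=E^{-\mathsf T}y$ and using $a\|E^{-1}\|^2\le1$, we obtain
$$\|Uy\|^2=\|y\|^2-2a\,u^{\mathsf T}Ju+a^2\|E^{-1}Ju\|^2\le\|y\|^2 .$$
For $0<\omega<1$, the matrix $H_0=(1-\omega)E+\omega a\Omega$ therefore satisfies
$$E^{-1}H_0=I-\omega U,\qquad\|U\|\le1.\tag{6}$$

### 5.2 Restarts

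Let $N\ge1$, $K\ge\max\{N,2\}$ and $\delta=1-\omega$. Let $\ell\ge2$ be an integer, and suppose that
$$\omega^{-\ell}\le K^3,\qquad\delta^{-1}\le K^3.\tag{7}$$
Divide the rows into $\nu\le1+(N+1)/\ell$ consecutive segments with lengths between $2$ and $2\ell$. The segment with rows $s,\dots,s'-1$ is assigned the columns $s+1,\dots,s'$. Let $\Pi_s$ be the projector that sets the rows above $s$ to zero. On each segment, define column $t$ of a matrix $H_1$ as
$$\begin{cases}
\Pi_s\Omega e_s,& t=s+1,\\
H_0e_t,& s+1<t<s',\\
e_{s'-1},& t=s'.
\end{cases}\tag{8}$$
The first and last columns of a segment are called *restart* columns, and the others *interior* columns.

**Lemma 5.1** *Under (7), $H_1$ is admissible and $\|H_1^{\pm1}\|\le K^C$.*

**Proof.** The zero pattern and the bound on $\|H_1\|$ follow from (8). Let $\bar H$ be the block diagonal part of $H_1$ with respect to the segments, and consider $\bar Hy=b$ on one segment. Let $\tilde y$ contain the interior unknowns of this segment and zeros elsewhere. Put
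$$u=E^{-\mathsf T}\big(\tilde y+e_sy_{s+1}/(\omega a)\big),\qquad\eta=\delta/(\omega a).$$
Then $y_{s+1}=\omega a\,u_s$, and $\tilde y_t=u_t-\Psi_{t-1}^{\mathsf T}u_{t-1}$ for $t>s$. The rows $s\le t\le s'-2$ read
$$u_t-O_tu_{t+1}+\eta(\tilde y_t-\Psi_t\tilde y_{t+1})=b_t/(\omega a).$$
As $\tilde y_s=\tilde y_{s+1}=0$, we have $u_{s+1}=\Psi_s^{\mathsf T}u_s$, and row $s$ becomes $(I-O_s\Psi_s^{\mathsf T})u_s=b_s/(\omega a)$. Thus $\|u_s\|,\|u_{s+1}\|\le C\|b\|/\omega$. The subsequent rows become
$$O_t(I+\eta\Sigma_t)u_{t+1}=u_t+\eta\big(u_t+\Psi_t\Psi_t^{\mathsf T}u_t-\Psi_{t-1}^{\mathsf T}u_{t-1}\big)-b_t/(\omega a),$$
so that
$$\|u_{t+1}\|\le(1+3\eta)\max\{\|u_t\|,\|u_{t-1}\|\}+\|b\|/(\omega a).$$
Bernoulli's inequality gives $1+3\eta\le\omega^{-3/a}$. Hence, for $t<s'$,
$$\|u_t\|\le CN\omega^{-1-6\ell/a}\|b\|\le K^C\|b\|.$$
This bounds $y_{s+1}$ and $\tilde y$, and row $s'-1$ then bounds $y_{s'}$. Therefore $\bar H$ is nonsingular and $\|\bar H^{-1}\|\le K^C$.

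It remains to treat the entries below the segments. For $t<s'\le N$, equation (3) gives
$$\Pi_{s'}Ee_t=0,\qquad\Pi_{s'}\Omega e_t=(\Pi_{s'}\Omega e_{s'})(E^{-\mathsf T})_{s't}.$$
So the part of any column of $H_1$ below its own segment equals the first column of the next segment, multiplied by a block of norm at most one. This means that $H_1=\bar H+H_1\Gamma$ with $\|\Gamma\|\le N+1$. Hence $H_1$ is nonsingular and $H_1^{-1}=(I-\Gamma)\bar H^{-1}$. □

## 6 Convergence proof

Let $H$ be $H_1$ with its restart columns multiplied by $\tau=K^{-C_2}$, where $C_2$ is a sufficiently large constant. Then $H$ is admissible and $\|H^{\pm1}\|\le K^C$.

**Lemma 6.1** *Under (7), for each integer $i\ge1$ there is a real polynomial $p$ of degree at most $2n\nu+i+1/\delta$ such that*
$$p(0)=1,\qquad p\big(1/(1-\omega^2)\big)=0,\qquad\|p(H^{-1}E)\|\le6\,\omega^{i/2}.$$

**Proof.** We write $\mathcal O(\tau)$ for a matrix of norm at most $\tau K^C$, with $C$ independent of $C_2$. The choice of $C_2$ makes these terms smaller than any required fixed power of $1/K$.

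Let $W=E^{-1}H$ and $q(z)=1-(1-\omega^2)z$. If there are no interior columns, take $p(z)=q(z)\det(I-zW)$. Otherwise, partition $W$ with the interior indices first. By (6),
$$W=\begin{bmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{bmatrix}=\begin{bmatrix}I-\omega U_{11}&\mathcal O(\tau)\\-\omega U_{21}&\mathcal O(\tau)\end{bmatrix},\qquad\|W_{11}^{-1}\|\le1/\delta .$$

We first separate the two groups of eigenvalues. Let $X_0=W_{21}W_{11}^{-1}$. The map
$$X\mapsto X_0+(W_{22}X-XW_{12}X)W_{11}^{-1}$$
sends the closed unit ball around $X_0$ into itself. By Brouwer's theorem it has a fixed point $X=X_0+\mathcal O(\tau)$. Set
$$W_1=W_{11}+W_{12}X,\qquad W_2=W_{22}-XW_{12},\qquad Z=\sum_{j\ge0}W_1^{-j-1}W_{12}W_2^j .$$
The matrices $W_1^{-1}-W_{11}^{-1}$, $W_2$ and $Z$ are $\mathcal O(\tau)$, and $W_1Z-ZW_2=W_{12}$. Direct multiplication gives
$$W=S\begin{bmatrix}W_1&0\\0&W_2\end{bmatrix}S^{-1},\qquad S=\begin{bmatrix}I&0\\X&I\end{bmatrix}\begin{bmatrix}I&-Z\\0&I\end{bmatrix}.$$
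In particular, $W_2$ is nonsingular. The polynomial $\pi(z)=\det(I-zW_2)$ has degree $2n\nu$ and annihilates $W_2^{-1}$. Also, $\|\pi(W_1^{-1})\|\le(1+\tau K^C)^{2n\nu}\le2$. For each multiple $p$ of $\pi$,
$$p(W^{-1})=\begin{bmatrix}I\\X\end{bmatrix}p(W_1^{-1})\begin{bmatrix}I-ZX&Z\end{bmatrix},\tag{9}$$
where the last factor has norm at most $2$.

Next we treat $W_1$. Since $\|U_{11}x\|^2+\|U_{21}x\|^2\le\|x\|^2$, expanding the squares shows that
$$\|(\omega I-U_{11})x\|^2+(1-\omega^2)\|U_{21}x\|^2\le\|(I-\omega U_{11})x\|^2 .$$
Multiplying by $\omega^2$ and putting $v=W_{11}x$, we find
$$\|q(W_{11}^{-1})v\|^2+\delta\|X_0v\|^2\le\omega^2\|v\|^2 .$$
By (7), $\sqrt\omega-\omega\ge\omega\delta/2\ge K^{-7}$, which absorbs the $\mathcal O(\tau)$ perturbations. Thus $\Theta=q(W_1^{-1})$ satisfies
$$\|\Theta v\|^2+\delta\|Xv\|^2\le\omega\|v\|^2\qquad\text{for all }v.$$
It follows that $\|\Theta\|\le\sqrt\omega$ and, by telescoping, that $\delta\sum_{j\ge0}\|X\Theta^jv\|^2\le\|v\|^2$.

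Let $j_0=\lceil1/\delta\rceil$ and $\phi=j_0^{-1}\sum_{j<j_0}q^j$. Then $\|\phi(W_1^{-1})\|\le1$, and the Cauchy–Schwarz inequality gives $\|X\phi(W_1^{-1})\|\le1$. For $p=\phi\,q^i\pi$, equation (9) yields $\|p(W^{-1})\|\le4\sqrt2\,\omega^{i/2}$. □

Balancing the number of restarts against the rate of convergence gives the square root.

**Proposition 6.2** *Let $N\ge0$, $K\ge\max\{N,2\}$ and $0\le\epsilon\le1/2$. There are an admissible $H$ with $\|H^{\pm1}\|\le K^C$ and a real polynomial $p$ such that $p(0)=1$, $p(1)=0$, $\|p(H^{-1}E)\|\le\epsilon$ and*
$$\deg p\le C\Big(1+\min\Big\{N,\sqrt{N\log(1/\epsilon)/\log K}\Big\}\Big).$$

**Proof.** If $\log(1/\epsilon)\ge N\log K$, the minimum is $N$. Let $H$ be the permutation whose column $t$ is $e_{t-1}$, and take $p(z)=(1-z)\det(I-zE^{-1}H)$.

Otherwise, choose
$$h=\sqrt{\frac{\log(1/\epsilon)\log K}{N}},\qquad\omega=e^{-h},\qquad\ell=\Big\lceil\frac{2\log K}{h}\Big\rceil,\qquad i=\Big\lceil\frac{2\log(6/\epsilon)}{h}\Big\rceil .$$
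We have $(\log2)/\sqrt N\le h\le\log K$. Hence $\ell\ge2$, $\ell h\le3\log K$ and $1/\delta\le1+1/h\le K^3$, so (7) holds. Since
$$\frac{Nh}{\log K}=\frac{\log(1/\epsilon)}{h}=\sqrt{\frac{N\log(1/\epsilon)}{\log K}},$$
each of $\nu$, $i$ and $1/\delta$ obeys the stated degree bound. Apply Lemma 6.1. Finally, replace $H$ by $H/(1-\omega^2)$ and $p(z)$ by $p(z/(1-\omega^2))$. □

For the forward sweep $\mathcal H=\operatorname{diag}(I,H)$, the condition $p(1)=0$ gives
$$p(D\mathcal H^{-1})=\operatorname{diag}\big(0,\;E\,p(H^{-1}E)E^{-1}\big).\tag{10}$$
This matrix has norm at most $C\epsilon$, and $\operatorname{cond}\mathcal H\le K^C$. Dividing $\epsilon$ by a constant and taking $K=\kappa^{1/C}\ge N$ proves Theorem 2.2(ii) for singular $A$.

## 7 The case of A being nonsingular

When $A$ is nonsingular, exact shooting over $\log K$ stages amplifies by at most $K^C$. We use this to shorten the horizon before applying Proposition 6.2.

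Let $\Delta=\lceil\log K\rceil$ and $N'=\lfloor N/\Delta\rfloor$. For $0\le j\le N'$, put $t_j=j\Delta$ and $t_j^+=\min\{t_j+\Delta-1,N\}$. Let $E'$ be the matrix (2) with horizon $N'$ and coefficients $\Psi'_j=\Psi_{t_j}\cdots\Psi_{t_{j+1}-1}$, which have norm at most $\theta$. If $Ey=\beta$ and $y'=(y_{t_0},\dots,y_{t_{N'}})$, then
$$(E'y')_i=\sum_{t=t_i}^{t_i^+}(E^{-1})_{t_it}\,\beta_t .\tag{11}$$

Let $H'$ and $\hat p$ be given by Proposition 6.2 for $E'$, with a tolerance $\epsilon'$ to be chosen. Obtain $H$ from $E$ by replacing each column $t_j$ with
$$\sum_{i=0}^{N'}e_{t_i^+}\big[(E^{-1})_{t_it_i^+}\big]^{-1}H'_{ij}.$$
The inverses have norm at most $C^\Delta\le K^C$. Since $t_{j-1}^+=t_j-1$ and $t_{N'}^+=N$, the matrix $H$ has the admissible zero pattern. With the indices $t_j$ ordered last, (11) gives
$$W=E^{-1}H=\begin{bmatrix}I&W_{12}\\0&W'\end{bmatrix},\qquad W'=E'^{-1}H' .$$
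Hence $H$ is admissible, and $\|H^{\pm1}\|$ and $\|I-W^{-1}\|$ are at most $K^{C_3}$, with $C_3$ independent of $\epsilon'$.

Take $p(z)=(1-z)\hat p(z)$ and $\epsilon'=\epsilon K^{-C_3}$. The first block column of $I-W^{-1}$ is zero, so
$$\|p(W^{-1})\|\le\|I-W^{-1}\|\,\|\hat p(W'^{-1})\|\le\epsilon .$$
As $N'\le N/\log K$, we also have
$$\deg p\le C\Big(1+\frac{\min\{N,\sqrt{N\log(K/\epsilon)}\}}{\log K}\Big).$$
Using (10) and $K=\kappa^{1/C}$ as before completes the proof of Theorem 2.2. □

## 8 Comparison

The table lists three consequences of Theorem 2.2 for large $N$. Each entry is an upper and a lower bound up to constants, which in the first row may depend on $\epsilon$.

| | $A$ nonsingular | $A$ singular |
|---|---|---|
| Iterations for a fixed $\epsilon\in(0,\epsilon_0]$, with $\kappa=N^C$ | $\sqrt{N/\log N}$ | $\sqrt{N/\log N}$ |
| Iterations for termination, with $\kappa=N^C$ | $N/\log N$ | $N$ |
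| Least $\log\kappa$ for a sufficiently large fixed number of iterations | $N$ | $N\log(1/\epsilon)$ |

Under Assumption 2.1, $D_{hqr}$ and $H_R$ have bounded condition numbers. The condition number of the preconditioned matrix studied by Poupard et al. (2020) is therefore of the same order as $\operatorname{cond}H$. The last row shows that no forward sweep can remove its growth while keeping an iteration count independent of $N$. For singular $A$, no shift $\alpha$ restores termination for all right-hand sides in fewer than $cN$ steps. This does not conflict with their experiments, which concern the preconditioned system with particular right-hand sides.

The proofs draw on, or are related to, the following works:

(1) Huhtanen and Nevanlinna (2000) use low-rank modifications to bound matrix polynomials from below, and Nevanlinna (2003) develops growth functions that are insensitive to such modifications. Section 4 follows this idea, with modifications that exist for every forward sweep.

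(2) Campbell et al. (1996) and Carr et al. (2022) bound GMRES for a cluster with outliers. Lemma 6.1 is of this type. The scaling is what keeps the constant bounded as the number of outliers grows.

(3) The damping was suggested by the sensitivity limits for non-minimum-phase systems (Zames and Francis, 1983). The pivot estimate in Lemma 4.2 is a deterministic counterpart of sequential rate-distortion arguments (Tatikonda et al., 2004).

(4) Dereziński et al. (2026) prove lower bounds for general matrix-vector algorithms on worst-case matrices. Theorem 2.2 concerns a narrower class of algorithms, but it applies to every system satisfying Assumption 2.1, even when the matrix is known in full.

## 9 Conclusion

In this paper, the tradeoff between iterations, tolerance and conditioning has been determined, up to constant factors, for forward-sweep preconditioners with $\kappa\ge N^C$ under Assumption 2.1. For nonsingular $A$, accepting a fixed tolerance in place of termination reduces the iteration count to its square root. For singular $A$, the same count suffices at a fixed tolerance, but termination needs order $N$ iterations.

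The results have three limitations. (i) The constants depend on $\gamma$, which grows as the interior-point method approaches active constraints. (ii) The lower bounds do not cover other orderings, backward sweeps, products with $D^{\mathsf T}$, or preconditioners that change between iterations. (iii) The construction uses the Riccati matrices, so it establishes sharpness but does not replace the Riccati recursion. Whether the bounds can be attained without these matrices, or for $\kappa<N^C$, remains open.
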